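\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\flo}[1]{\lfloor #1\rfloor}

\title{Characterizing laws of random geometric objects: the ball property for the Gromov--Wasserstein, Gromov--Hausdorff and bottleneck distances}
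\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric space has the ball property if its Borel probability measures are determined by their values on balls. Inference based on distances to reference objects rests on this property, which can fail even for compact spaces. This article establishes it for three standard spaces of geometric data: metric measure spaces under the $L^p$ Gromov--Wasserstein distance with $1<p<\infty$, compact metric spaces under the Gromov--Hausdorff distance, and barcodes under the bottleneck distance. No condition is placed on the moments, the dimension or the support of the measures. The main case is the first, for which we prove a Cram\'er--Wold theorem: the law of a random metric measure space is determined by the one-dimensional laws of Busemann functions. Linearity, on which the classical theorem relies, is replaced by the fact that a maximum of ground state energies is a limit of ground state energies. This in turn follows from a rigidity property of $\ell^1$-product decompositions. We deduce that the Fr\'echet function alone determines the law of a random compact metric space, and that of a random metric measure space of normalized size. Finally, on each of the three spaces we obtain a change-point statistic that detects every change in the marginal law and whose limit theory needs neither compactness nor entropy bounds.
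\end{abstract}

\noindent\textbf{\textit{AMS subject classification:}} Primary 60B05, 28C15, 53C23; Secondary 62R20, 62R40, 62M10.

\section{Introduction}

When the observations in a data set are shapes, point clouds or topological summaries, they cannot be added or averaged, but they can be compared by a distance. The simplest real-valued statistic of a random object $X$ is then its distance $d(X,y)$ to a fixed reference object $y$. On a separable space, the \emph{joint} law of these distances always determines the law of $X$. Many procedures, however, use only one reference object at a time. They can distinguish all laws only if probability measures are determined by their values on balls. Davies \cite{Davies} constructed a compact metric space on which this is false.

Van Delft \cite{vD26a} calls this the \emph{ball property}, and develops inference for dependent and nonstationary processes on the spaces that have it. That work continues the study of time series of random geometric objects begun in \cite{vDB25}. To apply it to such objects, one must know that the spaces in which they live have the ball property. The main known infinite-dimensional examples are spaces with a uniform measure, separable Banach spaces and subsets of Hilbert spaces; see the recent account in \cite{vD26b}. These results do not cover the spaces of geometric data. For barcodes the question was raised by van Delft and Blumberg \cite{vDB24}, who treated barcodes with a bounded number of bars in a bounded interval. For the Gromov--Hausdorff and Gromov--Wasserstein spaces we know of no earlier answer.

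The first purpose of this article is to prove that all three spaces have the ball property. The Gromov--Wasserstein space requires most of the work. In a Hilbert space, large balls approximate half-spaces, and the Cram\'er--Wold theorem applies because a sum of linear functionals is linear. In the Gromov--Wasserstein space, large balls approximate level sets of the optimal values of quadratic assignment problems. Two such problems have different optimal couplings, and there is no evident way to add them. We construct instead a single problem in which the optimizer is forced to choose one of the two, so that its value is close to their maximum. The optimizer could avoid this choice by factorizing the space as an $\ell^1$-product. We prevent this by showing that no factorization survives the removal of a small, concentrated piece of mass.

The second purpose is to draw the statistical consequences. Because the argument works with maxima, it also applies to expected distances. In a Hilbert space, the Fr\'echet function $y\mapsto\E d^2(X,y)$ records only the mean and the total variance. In the Gromov--Wasserstein space it turns out to determine the whole law once the scale has been normalized.

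Section~\ref{sec:sep} defines the three spaces and proves the ball property for each, together with the results on Fr\'echet functions. Section~\ref{sec:inf} applies these results to discrepancy measures for locally stationary processes, and closes with the cases that remain open.

\section{Spaces of geometric objects and separating classes}\label{sec:sep}

We write $B_r(x)$ for the open ball of radius $r$ about $x$. Two Borel probability measures on $(S,d_S)$ agree on all balls centered at $y$ if and only if $d_S(\cdot,y)$ has the same law under both. We consider the following spaces.

\emph{Metric measure spaces.} A metric measure space $\cX=(X,d,m)$ is a complete separable metric space with a Borel probability measure of full support. Spaces related by a measure-preserving isometry are identified. If a measure does not have full support, we tacitly restrict to its support. For $1\le p<\infty$, let $\XX_p$ be the set of those $\cX$ for which $\|\cX\|_p:=\|d\|_{L^p(m\otimes m)}$ is finite. The Gromov--Wasserstein distance of M\'emoli \cite{Memoli} is, up to a factor $1/2$,
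\[
\Delta_p(\cX,\cY)=\inf_{\pi}\Big(\iint|d_X(x,x')-d_Y(y,y')|^p\,\pi(dx,dy)\,\pi(dx',dy')\Big)^{1/p},
\]
where $\pi$ ranges over the couplings of $m_X$ and $m_Y$. It is a metric on $\XX_p$ \cite{Sturm}. For two measures on the same space we have $\Delta_p((X,d,\alpha),(X,d,\alpha'))\le 2W_p(\alpha,\alpha')$, where $W_p$ is the Wasserstein distance. Hence finite spaces are dense in $\XX_p$, and $\XX_p$ is separable. We write $R\cX$ for $(X,Rd,m)$.

\emph{Compact metric spaces.} Let $\KK$ be the Polish space of isometry classes of nonempty compact metric spaces, with the Gromov--Hausdorff distance
\[
d_{GH}(X,Y)=\tfrac12\inf_{\mathcal R}\ \sup\big\{|d_X(x,x')-d_Y(y,y')|:(x,y),(x',y')\in\mathcal R\big\}.
\]
Here $\mathcal R$ ranges over the correspondences, that is, the subsets of $X\times Y$ that project onto both factors \cite[Section 7.3]{BBI}. The supremum is called the distortion of $\mathcal R$.

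\emph{Barcodes.} Let $I$ be $\R$, $[0,\infty)$ or $[0,L]$. A bar is a pair $(a,b)\in I^2$ with $a<b$, and its length is $b-a$. A barcode is a multiset of bars of which, for each $t>0$, only finitely many are longer than $t$. In a partial matching of two barcodes, a matched pair costs the $\ell^\infty$-distance between its two bars, and an unmatched bar costs half its length. The bottleneck distance $d_B$ is the infimum over partial matchings of the supremum of these costs. We let $\DD$ denote either the space of all barcodes or the subspace of finite ones. Both are separable, and the former is the completion of the latter \cite{BGMP}.

\begin{thm}\label{thm:main}
Let $S$ be $(\XX_p,\Delta_p)$ with $1<p<\infty$, or $(\KK,d_{GH})$, or $(\DD,d_B)$. If two Borel probability measures on $S$ agree on every ball whose center is a finite space, respectively a finite barcode, then they are equal.
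\end{thm}

The three cases are contained in Theorems~\ref{thm:gw}, \ref{thm:gh} and~\ref{thm:bar}.

Earlier proofs of the ball property follow three routes. The first uses covering theorems or uniform measures and is surveyed in \cite{Christensen}. The second uses positive definiteness. It covers subsets of Hilbert spaces \cite{vD26a} and spaces on which a power of the metric has strong negative type \cite{Lyons,DCM}. The third goes back to Hoffmann-J{\o}rgensen \cite{HJ} and culminates in the theorem of Preiss and Ti\v{s}er \cite{PT} for separable Banach spaces. It sends the centers to infinity and then exploits the linear structure. For $\XX_p$ and $\KK$ we borrow the first half of this last idea. Laws of random metric measure spaces are also known to be determined by the distance matrices of points sampled from \emph{within} the random space \cite{GPW}. Theorem~\ref{thm:main} concerns different information, namely distances \emph{between} spaces.

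\subsection{The Gromov--Wasserstein space}

Fix $1<p<\infty$. Throughout this subsection $\cY$ denotes a finite metric measure space with at least two points. The Busemann function of the ray $R\mapsto R\cY$ is
\[
b_\cY(\cX)=\lim_{R\to\infty}\big(\Delta_p(\cX,R\cY)-R\|\cY\|_p\big).
\]
The limit is computed in Lemma~\ref{lem:bus}. If two measures agree on all balls with finite centers, then each $b_\cY$ has the same law under both, being a pointwise limit of functions that do. The first case of Theorem~\ref{thm:main} therefore follows from a Cram\'er--Wold theorem.

\begin{thm}\label{thm:gw}
Let $\mu,\nu$ be Borel probability measures on $\XX_p$. If $b_\cY$ has the same law under $\mu$ and $\nu$ for every finite $\cY$, then $\mu=\nu$.
\end{thm}

The proof is completed in Section~\ref{sec:cw}.

\subsubsection{Large balls and ground state energies}

By an \emph{interaction} we mean a real matrix $J=(J_{ij})$ indexed by a finite set that carries positive weights $w_i$ with $\sum_iw_i=1$. For $\cX=(X,d,m)\in\XX_1$ put
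\begin{equation}\label{eq:E}
E_J(\cX)=\sup\Big\{\sum_{i,j}w_iw_jJ_{ij}\iint d(x,x')\,\kappa_i(dx)\kappa_j(dx')\ :\ \sum_iw_i\kappa_i=m\Big\},
\end{equation}
where the $\kappa_i$ are probability measures on $X$. Equivalently, the supremum runs over the couplings of $m$ and $w$. Symmetrizing $J$ does not change $E_J$. Up to sign, these are the microcanonical ground state energies of the kernel $d$, which Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV} used to characterize dense graph limits.

For a probability measure $\alpha$ on $X$ write $D(\alpha)=\iint d(x,x')\,\alpha(dx)\alpha(dx')$, and let $M(\cX)=D(m)$. With $|J|=\max_{i,j}|J_{ij}|$, $a\ge0$ and $c\in\R$, we have
\begin{equation}\label{eq:basic}
E_{aJ+c}=aE_J+cM,\qquad |E_J|\le|J|M,\qquad |E_J(\cX)-E_J(\cX')|\le|J|\,\Delta_1(\cX,\cX').
\end{equation}
Here $c$ is added to every entry, and the last bound follows by gluing couplings. In particular, $E_J$ is continuous on $\XX_p$. Let $J(\cY)$ be the interaction with entries $d_Y(y,y')^{p-1}$ and weights $m_Y$.

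\begin{lemma}\label{lem:bus}
\begin{enumerate}[label=(\roman*)]
\item On $\XX_p$ we have $b_\cY=-\|\cY\|_p^{1-p}E_{J(\cY)}$.
\item If all entries of $J$ lie in $[1,2^{p-1}]$, there are finite spaces $\cY_N$ with $|J(\cY_N)|\le2^{p-1}$ such that $E_{J(\cY_N)}\to E_J$ pointwise.
\item The functions $E_J$ with nonnegative $J$ generate the Borel $\sigma$-algebra of $\XX_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $R\ge1$ and $t\ge0$ let
\[
h_R(t)=\sup_{0\le a\le\diam Y}R^{1-p}\,\big|\,|Ra-t|^p-(Ra)^p+p(Ra)^{p-1}t\,\big|.
\]
Since $s\mapsto|s|^p$ is continuously differentiable, the mean value theorem gives $h_R(t)\to0$ as $R\to\infty$, and $h_R(t)\le C(t+t^p)$ with $C$ independent of $R$. Thus the integral of $h_R(d_X)$ against $m_X\otimes m_X$ tends to zero. This integral bounds the error in the following expansion for all couplings at once:
\[
\Delta_p^p(\cX,R\cY)=R^p\|\cY\|_p^p-pR^{p-1}\big(E_{J(\cY)}(\cX)+o(1)\big).
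\]
Taking $p$th roots proves (i).

(ii) Assume that $J$ is symmetric. Let $\cY_N$ consist of points $(i,s)$, $1\le s\le N$, of mass $w_i/N$, and put distinct points $(i,s)$ and $(j,t)$ at distance $J_{ij}^{1/(p-1)}$. These distances lie in $[1,2]$, so they define a metric. The matrix with entries $J_{ij}$ on this enlarged index set has ground state energy $E_J$, and it differs from $J(\cY_N)$ only on the diagonal. Under $\pi\otimes\pi$, for any coupling $\pi$, the diagonal has probability at most $1/N$, while the law of $d_X$ is fixed and integrable. The contribution of the diagonal therefore tends to zero uniformly in $\pi$.

(iii) Let $\mathcal A$ be the generated $\sigma$-algebra, and let $\cY$ range over a countable dense set of finite spaces. By (i), $b_\cY$ is $\mathcal A$-measurable. The triangle inequality gives
\[
\|\cY\|_p-\Delta_p(\cX,\cY)\le-b_\cY(\cX)\le\|\cX\|_p ,
\]
so $\|\cX\|_p=\sup_\cY(-b_\cY(\cX))$ is $\mathcal A$-measurable too. Hence
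\[
V(\cY,\delta)=\big\{\cX:\|\cX\|_p<\|\cY\|_p+\delta,\ -b_\cY(\cX)>\|\cY\|_p-\delta\big\}
\]
belongs to $\mathcal A$, and it contains $B_\delta(\cY)$. If $\cX\in V(\cY,\delta)$, then by (i) and H\"older's inequality some coupling $\pi$ satisfies $\|d_X+d_Y\|_{L^p(\pi\otimes\pi)}>2\|\cY\|_p-\delta$. The space $L^p$ is uniformly convex, with a modulus that does not depend on the underlying measure. So for all $r,C>0$ there is a rational $\delta\in(0,r)$ such that $V(\cY,\delta)\subset B_r(\cY)$ whenever $\|\cY\|_p\le C$. Every open set is therefore a countable union of sets $V(\cY,\delta)$.
\end{proof}

\subsubsection{Rigidity of product decompositions}

Fix $\cX=(X,d,m)\in\XX_1$. We need an intrinsic description of the ways in which a measure on $X$ can be a product measure on an $\ell^1$-product.

\begin{definition}
Let $\alpha$ be a probability measure on $X$ with support $K$ and $D(\alpha)<\infty$. A \emph{splitting} of $\alpha$ consists of a map $*:K\times K\to K$ and pseudometrics $d_1,d_2$ on $K$ such that
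\[
x*x=x,\qquad d(x*y,x'*y')=d_1(x,x')+d_2(y,y')\qquad(x,x',y,y'\in K),
\]
and such that $*$ maps $\alpha\otimes\alpha$ to $\alpha$. Its \emph{size} is the smaller of the means of $d_1$ and $d_2$ under $\alpha\otimes\alpha$.
\end{definition}

For a splitting we have $d=d_1+d_2$ on $K$, so $*$ is continuous. With $z=x*y$ we also have $0=d(x*y,z*z)=d_1(x,z)+d_2(y,z)$. If $\varphi_k$ is Lipschitz for $d_k$, $k=1,2$, it follows that $\varphi_1(x*y)=\varphi_1(x)$ and $\varphi_2(x*y)=\varphi_2(y)$. Hence
\begin{equation}\label{eq:indep}
\text{a $d_1$-Lipschitz function and a $d_2$-Lipschitz function are independent under $\alpha$.}
\end{equation}

Splittings are the factorizations in the semigroup of metric measure spaces studied by Evans and Molchanov \cite{EM}. Passing to a common refinement of two factorizations, as we do below, is familiar from that work and from Tardif \cite{Tardif}. The following elementary lemma is all we need of this theory.

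\begin{lemma}\label{lem:rect}
Let $\rho$ be a pseudometric, and let $(z_{ij})_{i,j\in\mathcal I}$ be points such that
\begin{equation}\label{eq:rect}
\rho(z_{ij},z_{i'j'})=\rho(z_{ij},z_{ij'})+\rho(z_{ij'},z_{i'j'})\qquad\text{for all }i,i',j,j'\in\mathcal I.
\end{equation}
Then there are pseudometrics $\rho_1,\rho_2$ on $\mathcal I$ with $\rho(z_{ij},z_{i'j'})=\rho_1(i,i')+\rho_2(j,j')$.
\end{lemma}

\begin{proof}
Put $a=\rho(z_{ij},z_{ij'})$, $a'=\rho(z_{i'j},z_{i'j'})$, $b=\rho(z_{ij},z_{i'j})$ and $b'=\rho(z_{ij'},z_{i'j'})$. Applying \eqref{eq:rect} to each diagonal of this quadrilateral, from each of its ends, gives $a+b'=a'+b$ and $a+b=a'+b'$. So $a=a'$ and $b=b'$. Thus $\rho_2(j,j')=a$ does not depend on $i$, and $\rho_1(i,i')=b$ does not depend on $j$.
\end{proof}

By an \emph{array} we mean a family $(x_{ij})_{i,j\in\N}$ of random points of $X$ with two properties. Its law is invariant under permutations of the rows and under permutations of the columns. Its restrictions to finite sets $A\times B$ and $A'\times B'$ are independent whenever $A\cap A'=B\cap B'=\emptyset$. The \emph{marginal} of the array is the law $\alpha$ of $x_{11}$. We assume $D(\alpha)<\infty$ and set
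\[
\row=\E d(x_{11},x_{12}),\qquad\col=\E d(x_{11},x_{21}),\qquad\gap=\row+\col-\E d(x_{11},x_{22}).
\]
Note that $\gap$ is the expectation of the nonnegative variable $d(x_{11},x_{12})+d(x_{12},x_{22})-d(x_{11},x_{22})$. The triangle inequality through $x_{33}$ shows that $\row,\col\le2D(\alpha)$.

\begin{lemma}\label{lem:compact}
Let $c>0$. Consider a sequence of arrays with $\row,\col\ge c$ and $\gap\to0$, whose marginals satisfy $\alpha_n\le2m$ and converge weakly to $\alpha$. Then $\alpha$ has a splitting of size at least $c$.
\end{lemma}

\begin{proof}
Since $\alpha_n\le2m$, the laws of the arrays on $X^{\N\times\N}$ are tight, and the distances between entries are uniformly integrable. A subsequence thus converges in law to an array $(x_{ij})$ with marginal $\alpha$, with $\row,\col\ge c$, and with $\gap=0$. Let $K$ be the support of $\alpha$, let $Q$ be the law of $(x_{11},x_{12},x_{22})$, and put $y_i=x_{ii}$.

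Almost surely, all entries lie in $K$ and satisfy \eqref{eq:rect} for the metric $d$. The $y_i$ are i.i.d.\ with law $\alpha$, and the triples $(y_{2i-1},x_{2i-1,2i},y_{2i})$ are i.i.d.\ with law $Q$. Almost surely, the former are therefore dense in $K$ and the latter are dense in the support of $Q$. Fix one realization with all these properties.

Lemma~\ref{lem:rect} gives pseudometrics $\rho_1,\rho_2$ on $\N$ with $\rho_1(i,i')+\rho_2(i,i')=d(y_i,y_{i'})$ and
\[
d(x_{ij},x_{i'j'})=\rho_1(i,i')+\rho_2(j,j')\le d(y_i,y_{i'})+d(y_j,y_{j'}).
\]
Hence $d_k(y_i,y_{i'}):=\rho_k(i,i')$ and $y_i*y_j:=x_{ij}$ are well defined and Lipschitz. They extend by continuity to $K\times K$, where they satisfy the two identities required of a splitting.

The closed set $\{(x,x*y,y):x,y\in K\}$ contains all the triples above, so it has $Q$-measure one. Under $Q$ the two outer coordinates are independent with law $\alpha$, and the middle coordinate has law $\alpha$. Thus $*$ maps $\alpha\otimes\alpha$ to $\alpha$. Finally, $d(x*y,y)=d_1(x,y)$ and $d(x,x*y)=d_2(x,y)$, so the means of $d_1$ and $d_2$ are $\col$ and $\row$.
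\end{proof}

The next lemma is the geometric core of the proof. If a little mass is removed from $m$ and what remains has a splitting of fixed size, then the removed mass must be spread out.

\begin{lemma}[Rigidity]\label{lem:rigid}
For every $c>0$ there is $\delta=\delta(\cX,c)\in(0,1/2)$ with the following property. If $m=(1-\varepsilon)\alpha+\varepsilon\sigma$ with probability measures $\alpha,\sigma$ and $0<\varepsilon<\delta$, and if $\alpha$ has a splitting of size at least $c$, then $D(\sigma)\ge\delta$.
\end{lemma}

\begin{proof}
Otherwise there are such decompositions with $0<\varepsilon_n\le1/2$, $\varepsilon_n\to0$ and $D(\sigma_n)\to0$. Then $\alpha_n\le2m$, and $\alpha_n\to m$ in total variation. Let $K$ be the support of $\alpha_n$ and let $(\circ,e_1,e_2)$ be its splitting; we suppress their dependence on $n$. If all $y_i$ and $z_j$ are independent with law $\alpha_n$, then $(y_i\circ z_j)$ is an array with marginal $\alpha_n$, with $\gap=0$, and with $\row,\col\ge c$. By Lemma~\ref{lem:compact}, $m$ itself has a splitting $(*,d_1,d_2)$ of size at least $c$. We shall find two functions that are independent under both $m$ and $\alpha_n$.

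\emph{Step 1: a common refinement.} The points $(x\circ y)_{x,y\in K}$ satisfy \eqref{eq:rect} for $d=d_1+d_2$. As both summands obey the triangle inequality, \eqref{eq:rect} holds for each of them. By Lemma~\ref{lem:rect} there are pseudometrics $\rho_{kl}$ on $K$ with
\[
d_k(x\circ y,x'\circ y')=\rho_{k1}(x,x')+\rho_{k2}(y,y'),\qquad k=1,2.
\]
Taking $y=x$ and $y'=x'$ gives the first identity below. Summing over $k$, with $y=y'$ or with $x=x'$, gives the second:
\[
d_k=\rho_{k1}+\rho_{k2},\qquad e_l=\rho_{1l}+\rho_{2l}\qquad\text{on }K.
\]
Consider the $2\times2$ matrix of the means of the $\rho_{kl}$ under $\alpha_n\otimes\alpha_n$. Its column sums are at least $c$. By dominated convergence, its row sums are at least $2c/3$ for large $n$. Hence one of its two diagonals has both entries at least $c/3$. After exchanging the two arguments of $\circ$ if necessary, we may assume that $\rho_{11}$ and $\rho_{22}$ have mean at least $c/3$.

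\emph{Step 2: two nondegenerate functions.} Choose $t>0$ with $4\int_{\{d>t\}}d\;\mathrm d(m\otimes m)\le c/12$, and put $\gamma=c/(12t)$. Choose $s>0$ such that $m\{y:m(B_{c/12}(y))<s\}<\gamma/4$. These constants do not depend on $n$.

Fix $k\in\{1,2\}$. Since $\rho_{kk}\le d$ and $\alpha_n\le2m$,
\[
c/3\le c/6+t\,(\alpha_n\otimes\alpha_n)\{\rho_{kk}>c/6\}+c/12,
\]
so $(\alpha_n\otimes\alpha_n)\{\rho_{kk}>c/6\}\ge\gamma$. The points $y$ with $\alpha_n\{\rho_{kk}(y,\cdot)>c/6\}\ge\gamma/2$ therefore form a set of $\alpha_n$-measure at least $\gamma/2$. One of these points also satisfies $m(B_{c/12}(y))\ge s$, and hence $\alpha_n(B_{c/12}(y))\ge s-\varepsilon_n\ge s/2$ for large $n$.

For this $y$ let $f_k=\rho_{kk}(y,\cdot)$. Under $\alpha_n$, the function $f_k$ exceeds $c/6$ with probability at least $\gamma/2$, and is below $c/12$ with probability at least $s/2$. Consequently
\begin{equation}\label{eq:theta}
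\inf_{a\in\R}\int\big(|f_k-a|\wedge1\big)\,\mathrm d\alpha_n\ \ge\ \theta:=\tfrac12(\gamma\wedge s)\big(\tfrac c{24}\wedge1\big)>0 .
\end{equation}
On $K$, the function $f_k$ is $1$-Lipschitz for both $d_k$ and $e_k$. We extend it to $X$ by $x\mapsto\inf_{z\in K}(f_k(z)+d_k(x,z))$, which is $1$-Lipschitz for $d_k$.

\emph{Step 3: comparison of the two measures.} Choose $x_0\in X$ with $\int d(x_0,\cdot)\,\mathrm d\sigma_n\le D(\sigma_n)$, and let $\varphi_k=|f_k-f_k(x_0)|\wedge1$. By \eqref{eq:theta} and the choice of $x_0$,
\[
a_k:=\int\varphi_k\,\mathrm d\alpha_n\ge\theta,\qquad b_k:=\int\varphi_k\,\mathrm d\sigma_n\le D(\sigma_n).
\]
By \eqref{eq:indep}, $\varphi_1$ and $\varphi_2$ are independent under $\alpha_n$ and also under $m$. With $\varepsilon=\varepsilon_n$, this gives
\[
(1-\varepsilon)a_1a_2\le\int\varphi_1\varphi_2\,\mathrm dm=\big((1-\varepsilon)a_1+\varepsilon b_1\big)\big((1-\varepsilon)a_2+\varepsilon b_2\big).
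\]
Subtract $(1-\varepsilon)^2a_1a_2$ and divide by $\varepsilon$. Since $a_k,b_k\in[0,1]$, we obtain
\[
\theta^2/2\le(1-\varepsilon)a_1a_2\le(1-\varepsilon)(a_1b_2+a_2b_1)+\varepsilon b_1b_2\le b_1+b_2\le2D(\sigma_n).
\]
This contradicts $D(\sigma_n)\to0$.
\end{proof}

\subsubsection{Maxima of ground state energies}

\begin{prop}\label{prop:max}
Let $\lambda$ be a finite Borel measure on $\XX_p$ with $\int M\,\mathrm d\lambda<\infty$. Let $\cC_\lambda$ be the closure in $L^1(\lambda)$ of the set of all functions $E_J$. Then $\cC_\lambda$ is closed under finite maxima.
\end{prop}

We stress that $\cC_\lambda$ is the closure of this set itself, not of its linear span. In the construction below, the mass is distributed over a grid, with one interaction acting on the row labels and the other on the column labels. A penalty on $\gap$ leaves the optimizer three options: to use only the rows, to use only the columns, or to use a splitting. One additional label, which takes a small and concentrated piece of the mass, excludes the third option.

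\begin{proof}[Proof of Proposition~\ref{prop:max}]
Taking maxima is continuous in $L^1(\lambda)$. It therefore suffices to show that $F=E_{J^1}\vee E_{J^2}$ belongs to $\cC_\lambda$ for any two interactions $J^1,J^2$. Let $I_1,I_2$ be their index sets, let $w^1,w^2$ be their weights, and let $L=|J^1|\vee|J^2|$.

\emph{Step 1: the construction.} Fix $n\in\N$, $\varepsilon\in(0,1/2]$ and $A,B>0$. Let $U=I_1\times\{1,\dots,n\}$ and $V=I_2\times\{1,\dots,n\}$, with weights $w^1_i/n$ and $w^2_j/n$. We denote these weights by $w_u$ and $w_v$, and regard $J^1$ and $J^2$ as functions on $U^2$ and $V^2$. The new index set consists of the pairs $(u,v)\in U\times V$, of weight $(1-\varepsilon)w_uw_v$, and of one further label of weight $\varepsilon$. A family of measures that is admissible in \eqref{eq:E} thus consists of probability measures $\kappa_{uv}$ and $\sigma$ with
\[
m=(1-\varepsilon)\alpha+\varepsilon\sigma,\qquad\text{where }\alpha=\sum_{u,v}w_uw_v\kappa_{uv}.
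\]
Draw $u_1,u_2,\dots\in U$ and $v_1,v_2,\dots\in V$ independently according to the weights. Given these labels, draw points $x_{ij}$ independently with laws $\kappa_{u_iv_j}$. This produces an array with marginal $\alpha$. Define
\begin{align*}
G&=\E\big[J^1(u_1,u_2)\,d(x_{11},x_{21})\big]+\E\big[J^2(v_1,v_2)\,d(x_{11},x_{12})\big],\\
H(\cX)&=\sup\big\{G-A\cdot\gap-B\cdot D(\sigma)\big\},
\end{align*}
where the supremum is over all admissible families. The expression in braces is a linear combination of the integrals $\iint d(x,x')\,\kappa(dx)\kappa'(dx')$, for $\kappa,\kappa'$ in the family, with coefficients that do not depend on $\cX$. Hence $H=E_J$ for an interaction $J$ that depends only on $J^1,J^2$ and $n,\varepsilon,A,B$.

We now fix $\cX$ and compare $H$ with $F$. Since $\alpha\le2m$, we have $D(\alpha)\le4M$ and $|G|\le16LM$. Also $|F|\le LM$. Let
\[
\omega(\varepsilon)=\sup\big\{\Delta_1\big((X,d,\alpha),\cX\big):m=(1-\varepsilon)\alpha+\varepsilon\sigma\text{ with probability measures }\alpha,\sigma\big\}.
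\]
Then $\omega(\varepsilon)\le5M$. For a base point $o\in X$ we have
\[
W_1(\alpha,m)\le\varepsilon W_1(\alpha,\sigma)\le2\varepsilon\int d(o,\cdot)\,\mathrm dm+\int d(o,\cdot)\,\mathrm d(\varepsilon\sigma).
\]
The measure $\varepsilon\sigma$ has mass $\varepsilon$ and is dominated by $m$. It follows that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

\emph{Step 2: the upper bound.} Fix $c>0$, take $\delta=\delta(\cX,c)$ from Lemma~\ref{lem:rigid}, and let $\varepsilon<\delta$. We claim that there is $\tau=\tau(\cX,c,\varepsilon)>0$ such that every admissible family, for every $n$, satisfies
\begin{equation}\label{eq:tri}
\gap\ge\tau\qquad\text{or}\qquad D(\sigma)\ge\delta/2\qquad\text{or}\qquad\row\wedge\col<c .
\end{equation}
If not, there is a sequence of families with $\gap\to0$, with $D(\sigma)<\delta/2$, and with $\row,\col\ge c$. Their measures $\alpha$ and $\sigma$ are dominated by $2m$ and $m/\varepsilon$, so they converge weakly along a subsequence. The limits satisfy $m=(1-\varepsilon)\alpha+\varepsilon\sigma$ and $D(\sigma)\le\delta/2$. By Lemma~\ref{lem:compact}, the limit $\alpha$ has a splitting of size at least $c$. This contradicts Lemma~\ref{lem:rigid} and proves the claim.

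Suppose that $B\ge34LM/\delta$ and $A\ge17LM/\tau$. In the first two cases of \eqref{eq:tri}, the objective is at most $-LM\le F$. In the third case, suppose that $\row<c$. The second term of $G$ is then at most $Lc$. Replacing $x_{21}$ by $x_{22}$ changes the first term by at most $L\,\E d(x_{21},x_{22})\le Lc$. The pairs $(x_{11},u_1)$ and $(x_{22},u_2)$ are independent and identically distributed, and their law induces a coupling of $\alpha$ and $w^1$. By \eqref{eq:basic},
\[
G\le E_{J^1}(X,d,\alpha)+2Lc\le F+L\omega(\varepsilon)+2Lc .
\]
The case $\col<c$ is symmetric. For the stated ranges of $B$, $\varepsilon$ and $A$, we have thus shown that
\begin{equation}\label{eq:upper}
H\le F+L\omega(\varepsilon)+2Lc\qquad\text{for all }n .
\end{equation}

\emph{Step 3: the lower bound.} We first note that any probability measure $\kappa$ with $D(\kappa)<\infty$ is an average of $n$ probability measures $\kappa_1,\dots,\kappa_n$ with $n^{-1}\sum_sD(\kappa_s)\to0$ as $n\to\infty$. Indeed, write $\kappa$ as the image of Lebesgue measure under a Borel map $T:[0,1]\to X$, and let $\kappa_s$ be the law of $T$ on the $s$th interval of length $1/n$. The average of the $D(\kappa_s)$ is $O(1/n)$ if $T$ is a step function. It changes by at most $2\int_0^1 d(T(t),T'(t))\,dt$ when $T$ is replaced by $T'$, and step functions are dense for this distance.

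Choose probability measures $\sigma_\varepsilon$ with $\varepsilon\sigma_\varepsilon\le m$, $D(\sigma_\varepsilon)\le M$, and $D(\sigma_\varepsilon)\to0$ as $\varepsilon\to0$. For small $\varepsilon$ one can take $m$ conditioned on a small ball of mass at least $\varepsilon$, and otherwise $m$ itself. Let $\alpha=(m-\varepsilon\sigma_\varepsilon)/(1-\varepsilon)$, and take any decomposition $\alpha=\sum_iw^1_i\alpha_i$ into probability measures. Split each $\alpha_i$ into $n$ parts $\kappa_{(i,s)}$ as above, and set $\kappa_{uv}=\kappa_u$ for all $v$. Then $\col=\E d(x_{11},x_{22})$, so $\gap=\row=\sum_uw_uD(\kappa_u)\to0$. Moreover,
\[
G\ge\sum_{i,j}w^1_iw^1_jJ^1_{ij}\iint d(x,x')\,\alpha_i(dx)\alpha_j(dx')-L\cdot\row .
\]
Let $n\to\infty$, take the supremum over the decompositions, and use \eqref{eq:basic}. Together with the symmetric argument for $J^2$, this gives, for all $\varepsilon$, $A$ and $B$,
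\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}H\ge F-L\omega(\varepsilon)-B\cdot D(\sigma_\varepsilon).
\end{equation}

\emph{Step 4: passage to the limit.} Let $A$, $B$ and $1/\varepsilon$ run through the integers. Since $c$ was arbitrary, \eqref{eq:upper} and \eqref{eq:lower} show that at every $\cX$
\[
\lim_{B\to\infty}\ \limsup_{\varepsilon\to0}\ \limsup_{A\to\infty}\ \limsup_{n\to\infty}\ |H-F|=0 .
\]
Taking all measures of the family equal to $m$ shows that $-(2L+A+B)M\le H\le16LM$ for all $n$. By \eqref{eq:lower}, the innermost upper limit is at most $(17L+B)M$, whatever $A$ and $\varepsilon$ are. After the upper limits in $A$ and $\varepsilon$ have been taken as well, the result is at most $17LM$, whatever $B$ is. As $M$ is $\lambda$-integrable, Fatou's lemma for upper limits applies at each of the four stages. The same iterated limit of $\int|H-F|\,\mathrm d\lambda$ is therefore zero, and $F\in\cC_\lambda$.
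\end{proof}

\subsubsection{The Cram\'er--Wold theorem and Fr\'echet functions}\label{sec:cw}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
By parts (i) and (ii) of Lemma~\ref{lem:bus}, $E_J$ has the same law under $\mu$ and $\nu$ whenever $J$ is a positive multiple of a matrix with entries in $[1,2^{p-1}]$. For arbitrary $J$ there is $c$ such that $J+c+s$ is of this form for all $s\ge0$, because $2^{p-1}>1$. Thus $E_{J+c}+sM$ has the same law under $\mu$ and $\nu$ for all $s\ge0$. The nonnegative vector $(E_{J+c},M)$ then has the same Laplace transform under both measures, and hence the same law. So the same holds for $E_J=E_{J+c}-cM$.

Apply Proposition~\ref{prop:max} with $\lambda=(1+M)^{-1}(\mu+\nu)$. Each element of $\cC_\lambda$ is the $(\mu+\nu)$-almost everywhere limit of a sequence of functions $E_J$, so it has the same law under $\mu$ and $\nu$. For nonnegative interactions $J^1,\dots,J^k$ and $t_1,\dots,t_k>0$, the two measures therefore agree on
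\[
\Big\{\max_{i\le k}E_{J^i/t_i}\le1\Big\}=\bigcap_{i\le k}\{E_{J^i}\le t_i\}.
\]
These sets form a $\pi$-system. Since $E_J\ge0$ for nonnegative $J$, Lemma~\ref{lem:bus}(iii) shows that they generate the Borel $\sigma$-algebra.
\end{proof}

Since the approximation holds in $L^1$, expected distances already carry almost all of the information. If $M(\cX)>0$, we call $\widehat\cX=M(\cX)^{-1}\cX$ the \emph{shape} of $\cX$.

\begin{thm}\label{thm:frechet}
Let $q\ge1$, and let $\mu,\nu$ be Borel probability measures on $\XX_p$ under which $\|\cX\|_p^q$ is integrable. Suppose that
\[
\int\Delta_p^q(\cX,\cY)\,\mu(d\cX)=\int\Delta_p^q(\cX,\cY)\,\nu(d\cX)\qquad\text{for every finite }\cY .
\]
Then the measures $M\cdot\mu$ and $M\cdot\nu$ have the same image under $\cX\mapsto\widehat\cX$. In particular, if both $\mu$ and $\nu$ are concentrated on $\{\|\cX\|_p=1\}$, then $\mu=\nu$.
\end{thm}

\begin{proof}
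As $R\to\infty$, the function $R^{1-q}\big(\Delta_p^q(\cX,R\cY)-R^q\|\cY\|_p^q\big)$ tends to $q\|\cY\|_p^{q-1}b_\cY(\cX)$. For $R\ge1$ its absolute value is at most $q\|\cX\|_p(\|\cY\|_p+\|\cX\|_p)^{q-1}$. So $b_\cY$ has the same integral under $\mu$ and $\nu$. By Lemma~\ref{lem:bus} and dominated convergence, the same holds for $E_J$ if the entries of $J$ lie in $[1,2^{p-1}]$. This includes $M$, and by \eqref{eq:basic} it extends to all $E_J$. It then extends to $\cC_{\mu+\nu}$.

Let $F=\max_{i\le k}(E_{J^i}-t_iM)$ with real $t_i$. By Proposition~\ref{prop:max}, $(F-sM)\vee0$ belongs to $\cC_{\mu+\nu}$ for every $s$. The right derivative of its integral at $s=0$ is minus the integral of $M$ over $\{F>0\}$. Hence $M\cdot\mu$ and $M\cdot\nu$, which have the same total mass, agree on the sets $\bigcap_{i\le k}\{E_{J^i}(\widehat\cX)\le t_i\}$. The first assertion now follows from Lemma~\ref{lem:bus}(iii). On $\{\|\cX\|_p=1\}$ we have $M>0$ and $\cX=\|\widehat\cX\|_p^{-1}\widehat\cX$, which gives the second.
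\end{proof}

\begin{remark}
For $p=q=2$ the normalization cannot be dropped. In this case $\Delta_2^2(\cX,\cY)=\|\cX\|_2^2-2E_{J(\cY)}(\cX)+\|\cY\|_2^2$. The Fr\'echet function of a random dilation $\xi\cX_0$ of a fixed space therefore depends only on the first two moments of $\xi$.
\end{remark}

\subsection{The Gromov--Hausdorff space}

The same strategy applies to $\KK$, where maxima are much easier to produce because there is no mass to be shared. Distances to large regular simplices were studied by Ivanov and Tuzhilin \cite{IT}. We use perturbed simplices with one additional point, which absorbs the whole of $X$.

\begin{thm}\label{thm:gh}
Let $\mu,\nu$ be Borel probability measures on $\KK$. Each of the following conditions implies $\mu=\nu$.
\begin{enumerate}[label=(\roman*)]
\item $d_{GH}(\cdot,Y)$ has the same law under $\mu$ and $\nu$ for every finite $Y$.
\item The diameter is integrable under $\mu$ and $\nu$, and $d_{GH}(\cdot,Y)$ has the same mean under both for every finite $Y$.
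\end{enumerate}
\end{thm}

\begin{proof}
For a real symmetric $n\times n$ matrix $f$ with $n\ge2$, define
\[
G_f(X)=\min_{x_1,\dots,x_n\in X}\ \max_{i\ne j}\ \big(f_{ij}-d_X(x_i,x_j)\big).
\]
This function is $2$-Lipschitz on $\KK$, it is continuous in $f$, and $|G_f(X)|\le|f|+\diam X$.

\emph{Step 1: large balls.} For $R>|f|$, let $Y_R=\{0,1,\dots,n\}$ with $d(0,i)=2R$ and $d(i,j)=3R+f_{ij}$ for distinct $i,j\ge1$. These distances lie in $[2R,4R]$, so they define a metric. Every correspondence pairs each $i\ge1$ with some $x_i\in X$, so its distortion is at least $3R+G_f(X)$. Conversely, take minimizers $x_1,\dots,x_n$ and the correspondence $\{(x_i,i):i\ge1\}\cup(X\times\{0\})$. Suppose that $R\ge|f|+\diam X$. The pairs that involve the point $0$ then contribute at most $2R\le3R+G_f(X)$ to the distortion, and the others contribute exactly $3R+G_f(X)$. Hence
\begin{equation}\label{eq:gh}
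2d_{GH}(X,Y_R)-3R=G_f(X)\qquad\text{for all large }R .
\end{equation}
For every $R>|f|$, the left side is bounded in absolute value by $|f|+\diam X$, since $|2d_{GH}(X,Y)-\diam Y|\le\diam X$. Thus $G_f$ has the same law under $\mu$ and $\nu$ in case (i), and the same mean in case (ii).

\emph{Step 2: maxima.} Let $F=\max_{k\le K}(G_{f^k}-t_k)$. Let $h$ be the matrix with diagonal blocks $f^k-t_k$ and all other entries equal to $-N$. The blocks can be minimized separately, so $F\le G_h\le F\vee(-N)$. Letting $N\to\infty$ shows that $F$ has the same law under $\mu$ and $\nu$ in case (i), and the same mean in case (ii).

In case (ii), let $0_n$ be the $n\times n$ zero matrix. By compactness, $G_{0_n}(X)\to0$ as $n\to\infty$. The function $(F-s)\vee G_{0_n}$ is of the form just treated, so by dominated convergence $(F-s)\vee0$ has the same mean under $\mu$ and $\nu$ for all $s\in\R$. These means determine the law of $F$. In both cases, then, $\mu$ and $\nu$ agree on the $\pi$-system of the sets $\{F\le0\}=\bigcap_{k\le K}\{G_{f^k}\le t_k\}$.

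\emph{Step 3: separation.} Suppose that $G_f(X)=G_f(X')$ for all rational $f$, and hence for all $f$. If $f$ is the distance matrix of a finite subset of $X'$, then $G_f(X)=G_f(X')\le0$. This subset therefore admits a map into $X$ that does not decrease distances. By compactness of $X^{X'}$, there is such a map $\phi:X'\to X$ defined on all of $X'$. By symmetry there is also such a map $\psi:X\to X'$.

A self-map of a compact metric space that does not decrease distances is a surjective isometry \cite[Section 1.6]{BBI}. Applied to $\psi\circ\phi$ and $\phi\circ\psi$, this shows that $\phi$ preserves distances and is onto. The countably many continuous functions $G_f$ with $f$ rational thus separate the points of the Polish space $\KK$. By the Lusin--Souslin theorem \cite[Section 15]{Kechris}, they generate its Borel $\sigma$-algebra.
\end{proof}

\subsection{The space of barcodes}

Large bottleneck balls are insensitive to short bars, so here we use small balls. We place at the center many bars of length exactly twice the radius. Such bars may be used in a matching, but they may also be left unmatched.

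\begin{thm}\label{thm:bar}
Let $r_0>0$. If two Borel probability measures $\mu,\nu$ on $\DD$ agree on all balls of radius less than $r_0$ centered at finite barcodes, then $\mu=\nu$.
\end{thm}

\begin{proof}
By continuity from above, the measures also agree on the corresponding closed balls. Call a barcode \emph{$r$-generic} if no endpoint of any of its bars is an odd multiple of $r$. For fixed integers $i$ and $l\ge1$, the pairs $(X,r)$ such that $X$ has a bar of length at least $1/l$ with an endpoint at $(2i+1)r$ form a closed set. Each $X$ is $r$-generic for all but countably many $r$. By Fubini's theorem, for Lebesgue-almost every $r$, $(\mu+\nu)$-almost every barcode is $r$-generic. Fix such an $r<r_0$. If $I=[0,L]$, we also require that $L/(2l+1)<r<L/(2l)$ for some $l\in\N$. Arbitrarily small $r$ meet these conditions.

Put $t_i=2ri$, and use only indices $i$ with $t_i\in I$. Every bar of an $r$-generic barcode $X$ lies in exactly one of the open squares
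\[
Q_{ij}=(t_i-r,t_i+r)\times(t_j-r,t_j+r),\qquad i\le j.
\]
Let $X^r$ be obtained from $X$ by moving each bar in $Q_{ij}$ to $(t_i,t_j)$ if $j\ge i+2$, and by deleting all other bars. The moved bars were longer than $2r$, and the deleted bars were shorter than $4r$. So $X^r$ is finite, it takes only countably many values, and $d_B(X,X^r)\le2r$.

Let $Z$ be one of these values. Form $Z_k$ by adding to $Z$ exactly $k$ copies of each available bar $(t_i,t_{i+1})$ with $|i|\le k$. We claim that for every $r$-generic $X$,
\begin{equation}\label{eq:bar}
\lim_{k\to\infty}\mathbf 1\{d_B(X,Z_k)\le r\}=\mathbf 1\{X^r=Z\}.
\end{equation}

Suppose first that $X^r=Z$. Match the moved bars with their images. Only finitely many bars of $X$ in the squares $Q_{i,i+1}$ are longer than $2r$, and for large $k$ they can be matched with the added bars. Each of these pairs costs less than $r$. All remaining bars on either side have length at most $2r$. Hence $d_B(X,Z_k)\le r$ for large $k$.

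Conversely, suppose that $d_B(X,Z_k)\le r$ for some $k$. Only finitely many bars of $X$ are longer than $r$. We can thus choose $s\in(r,3r/2)$ so close to $r$ that two conditions hold. First, none of these bars is within distance $s$ of a point $(t_i,t_j)$ other than the center of its own square. Second, every bar of $X$ longer than $2r$ is longer than $2s$. Take a matching in which all costs are at most $s$, and let $j\ge i+2$. Each bar of $X$ in $Q_{ij}$ must be matched, and its partner is a copy of $(t_i,t_j)$. Each copy of $(t_i,t_j)$ in $Z_k$ has length at least $4r>2s$, so it must be matched as well. Its partner has length at least $4r-2s>r$, and hence lies in $Q_{ij}$. Thus $X^r=Z$, which proves \eqref{eq:bar}.

By \eqref{eq:bar} and dominated convergence, $X^r$ has the same law under $\mu$ and $\nu$. For every bounded $1$-Lipschitz function $\varphi$ on $\DD$, it follows that $|\int\varphi\,\mathrm d\mu-\int\varphi\,\mathrm d\nu|\le4r$. Letting $r\to0$ gives $\mu=\nu$.
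\end{proof}

\section{Consequences for measure-theoretic inference}\label{sec:inf}

Let $(S,d_S)$ be any of the spaces in Theorem~\ref{thm:main}. The discrepancy measures of \cite{vD26a} are built from the functions $x\mapsto e^{-rd_S(x,y)}$, which separate measures exactly when the ball property holds. The corresponding limit theorems in \cite{vD26a} assume compactness, or local compactness, and bounds on covering numbers. For the $L^2$ version these assumptions can be avoided by working in a Hilbert space.

Fix a Borel probability measure $\beta$ on $S$ with full support, for instance one that charges each point of a dense sequence of finite objects. Let $\cH=L^2(S\times[0,1],\beta\otimes dr)$, and define $\Phi:S\to\cH$ by $\Phi(x)(y,r)=e^{-rd_S(x,y)}$. Feature maps of this type were also proposed in \cite{D2KE}. The space $\cH$ is separable, and
\begin{equation}\label{eq:Phi}
\|\Phi(x)\|_\cH\le1,\qquad\|\Phi(x)-\Phi(x')\|_\cH\le d_S(x,x')\wedge1 .
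\end{equation}

\begin{cor}\label{cor:kernel}
The map $\mu\mapsto\int\Phi\,\mathrm d\mu$ is injective on the Borel probability measures on $S$.
\end{cor}

\begin{proof}
Suppose that $\mu$ and $\nu$ have the same image. The continuous function $(y,r)\mapsto\int e^{-rd_S(x,y)}(\mu-\nu)(dx)$ then vanishes almost everywhere on $S\times[0,1]$, and hence everywhere on this set. By analyticity it vanishes for all $r>0$. So $d_S(\cdot,y)$ has the same law under $\mu$ and $\nu$ for every $y$, and Theorem~\ref{thm:main} applies.
\end{proof}

Now let $(X_{t,T})_{t\le T}$ be an $S$-valued process that is locally stationary in the sense of \cite{vDB25,vD26a}. Specifically, assume that there are stationary processes $X_t(u)=g(u,\epsilon_t,\epsilon_{t-1},\dots)$, $u\in[0,1]$, with $g$ measurable and $(\epsilon_t)$ i.i.d., such that, uniformly in $t,u,v$,
\begin{equation}\label{eq:ls}
\E\big[d_S(X_{t,T},X_t(t/T))\wedge1\big]=O(T^{-1}),\qquad\E\big[d_S(X_t(u),X_t(v))\wedge1\big]=O(|u-v|).
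\end{equation}
To test whether the marginal law changes over time, put
\[
\zeta_T(u)=\frac1{\sqrt T}\sum_{t=1}^{\flo{uT}}\Phi(X_{t,T}),\qquad
\mathcal L_T=\int_0^1\Big\|\zeta_T(u)-\frac{\flo{uT}}T\zeta_T(1)\Big\|_\cH^2\,du .
\]

\begin{cor}\label{cor:test}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $X_{t,T}=X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$. Let $X_j'$ be obtained from $X_j$ by replacing $\epsilon_0$ with an independent copy, and assume that $\sum_{j\ge0}(\E[d_S(X_j,X_j')\wedge1])^{1/2}<\infty$. Then
\[
\mathcal L_T\Rightarrow\sum_{k\ge1}\lambda_k\int_0^1\mathbb B_k(u)^2\,du .
\]
Here the $\mathbb B_k$ are independent Brownian bridges, and the $\lambda_k$ are the eigenvalues of the long-run covariance operator of $(\Phi(X_t))$.
\item Under \eqref{eq:ls}, $\mathcal L_T/T$ converges in probability to a constant. This constant is positive unless the law of $X_0(u)$ is the same for all $u\in[0,1]$.
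\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $\xi_t=\Phi(X_t)-\E\Phi(X_t)$ and $P_0=\E[\,\cdot\mid\epsilon_0,\epsilon_{-1},\dots]-\E[\,\cdot\mid\epsilon_{-1},\epsilon_{-2},\dots]$. We use the invariance principle of Dedecker and Merlev\`ede \cite{DM}. For a centered, square-integrable sequence of this form in a separable Hilbert space, it states that if $\sum_{j\ge0}(\E\|P_0\xi_j\|^2)^{1/2}<\infty$, then the normalized partial sum process converges weakly to a Brownian motion whose covariance is the long-run covariance operator. Here
\[
P_0\xi_j=\E\big[\Phi(X_j)-\Phi(X_j')\mid\epsilon_0,\epsilon_{-1},\dots\big],
\]
so the condition follows from \eqref{eq:Phi}. The means cancel in $\mathcal L_T$. The claim follows from the continuous mapping theorem, on expanding the limit in eigenvectors of the covariance operator.

(ii) The function $a(v)=\E\Phi(X_0(v))$ is Lipschitz, by \eqref{eq:Phi} and \eqref{eq:ls}. Divide $[0,1]$ into $N$ equal intervals, and replace $X_{t,T}$ by $X_t(k/N)$ when $t/T$ lies in the $k$th interval. This changes $T^{-1/2}\zeta_T(u)$ by $O(N^{-1}+T^{-1})$ in $L^1$. Apply the mean ergodic theorem on each interval, and then let $N\to\infty$. We obtain $T^{-1/2}\zeta_T(u)\to\int_0^ua(v)\,dv$ in $L^1$ for each $u$. By bounded convergence,
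\[
\frac{\mathcal L_T}T\longrightarrow\int_0^1\Big\|\int_0^ua(v)\,dv-u\int_0^1a(v)\,dv\Big\|_\cH^2\,du\qquad\text{in }L^1 .
\]
The limit vanishes only if $a$ is constant. By Corollary~\ref{cor:kernel}, the law of $X_0(u)$ is then constant.
\end{proof}

Part (i) is standard Hilbert space theory. Theorem~\ref{thm:main} enters in part (ii), where it guarantees that no change in the marginal law goes undetected.

\begin{remark}[Laws of processes]
A finite signed measure on $S$ that vanishes on all balls has total mass zero, so it is zero by Theorem~\ref{thm:main} and the Jordan decomposition. Applying this to one coordinate at a time shows that products of balls determine measures on $S^k$. The law of an $S$-valued process is therefore determined by the laws of the vectors $(d_S(X_{t_1},y_1),\dots,d_S(X_{t_k},y_k))$ with distinct times $t_i$, that is, with a single reference object for each time.
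\end{remark}

\begin{remark}[Open cases]
Our proofs use centers that need not lie in the support of the measures. As emphasized in \cite{vD26a}, the ball property need not pass to subspaces, so we make no claim about statistics whose reference objects are drawn only from the data. The argument for $\XX_p$ uses $p>1$ in Lemma~\ref{lem:bus}. It does not cover $\Delta_1$ or the metric completion of $\XX_p$. We also leave open the Gromov--Prokhorov and related distances that are defined through embeddings into a common space, as well as the $p$-Wasserstein distances between barcodes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGMP}
Blumberg, A.~J., Gal, I., Mandell, M.~A., and Pancia, M. (2014).
\newblock Robust statistics, hypothesis testing, and confidence intervals for persistent homology on metric measure spaces.
\newblock {\em Foundations of Computational Mathematics}, 14, 745--789.

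\bibitem{BCLSV}
Borgs, C., Chayes, J.~T., Lov\'asz, L., S\'os, V.~T., and Vesztergombi, K. (2012).
\newblock Convergent sequences of dense graphs II. Multiway cuts and statistical physics.
\newblock {\em Annals of Mathematics}, 176, 151--219.

\bibitem{BBI}
Burago, D., Burago, Y., and Ivanov, S. (2001).
\newblock {\em A Course in Metric Geometry}.
\newblock American Mathematical Society, Providence.

\bibitem{Christensen}
Christensen, J.~P.~R. (1980).
\newblock A survey of small ball theorems and problems.
\newblock {\em Lecture Notes in Mathematics}, 794, 24--30.

\bibitem{Davies}
Davies, R.~O. (1971).
\newblock Measures not approximable or not specifiable by means of balls.
\newblock {\em Mathematika}, 18, 157--160.

\bibitem{DM}
Dedecker, J. and Merlev\`ede, F. (2003).
\newblock The conditional central limit theorem in Hilbert spaces.
\newblock {\em Stochastic Processes and their Applications}, 108, 229--262.

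\bibitem{DCM}
Dubey, P., Chen, Y., and M\"uller, H.-G. (2024).
\newblock Metric statistics: exploration and inference for random objects with distance profiles.
\newblock {\em Annals of Statistics}, 52, 757--792.

\bibitem{EM}
Evans, S.~N. and Molchanov, I. (2017).
\newblock The semigroup of metric measure spaces and its infinitely divisible probability measures.
\newblock {\em Transactions of the American Mathematical Society}, 369, 1797--1834.

\bibitem{GPW}
Greven, A., Pfaffelhuber, P., and Winter, A. (2009).
\newblock Convergence in distribution of random metric measure spaces ($\Lambda$-coalescent measure trees).
\newblock {\em Probability Theory and Related Fields}, 145, 285--322.

\bibitem{HJ}
Hoffmann-J{\o}rgensen, J. (1975).
\newblock Measures which agree on balls.
\newblock {\em Mathematica Scandinavica}, 37, 319--326.

\bibitem{IT}
Ivanov, A.~O. and Tuzhilin, A.~A. (2016).
\newblock Geometry of compact metric space in terms of Gromov--Hausdorff distances to regular simplexes.
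\newblock arXiv:1607.06655.

\bibitem{Kechris}
Kechris, A.~S. (1995).
\newblock {\em Classical Descriptive Set Theory}.
\newblock Springer, New York.

\bibitem{Lyons}
Lyons, R. (2013).
\newblock Distance covariance in metric spaces.
\newblock {\em Annals of Probability}, 41, 3284--3305.

\bibitem{Memoli}
M\'emoli, F. (2011).
\newblock Gromov--Wasserstein distances and the metric approach to object matching.
\newblock {\em Foundations of Computational Mathematics}, 11, 417--487.

\bibitem{PT}
Preiss, D. and Ti\v{s}er, J. (1991).
\newblock Measures in Banach spaces are determined by their values on balls.
\newblock {\em Mathematika}, 38, 391--397.

\bibitem{Sturm}
Sturm, K.-T. (2023).
\newblock The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces.
\newblock {\em Memoirs of the American Mathematical Society}, 290(1443).

\bibitem{Tardif}
Tardif, C. (1992).
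\newblock Prefibers and the Cartesian product of metric spaces.
\newblock {\em Discrete Mathematics}, 109, 283--288.

\bibitem{vD26a}
van Delft, A. (2026).
\newblock Characterizing metric-space-valued processes: separating classes and weak invariance principles for measure-theoretic inference.
\newblock arXiv:2606.13084.

\bibitem{vD26b}
van Delft, A. (2026).
\newblock Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces.
\newblock arXiv:2610.25698.

\bibitem{vDB24}
van Delft, A. and Blumberg, A.~J. (2024).
\newblock Measures determined by their values on balls and Gromov--Wasserstein convergence.
\newblock arXiv:2401.11125.

\bibitem{vDB25}
van Delft, A. and Blumberg, A.~J. (2025).
\newblock A statistical framework for analyzing shape in a time series of random geometric objects.
\newblock {\em Annals of Statistics}, 53, 561--588.

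\bibitem{D2KE}
Wu, L., Yen, I.~E.-H., Xu, F., Ravikumar, P., and Witbrock, M. (2018).
\newblock D2KE: from distance to kernel and embedding.
\newblock arXiv:1802.04956.

\end{thebibliography}
\end{document}
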